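# Pooling Survey Cycles without Stationarity: Valid and Shorter Confidence Intervals from a Randomly Timed Second Phase

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Repeated surveys often measure a costly covariate in one special cycle only. Calibrating that cycle to the pooled sample from all $C$ cycles shortens confidence intervals for regression coefficients, but assumes a stationary population. This paper shows that stationarity can be replaced by drawing the special cycle at random. The target is the coefficient in that cycle, and coverage is averaged over the draw. The results are proved in the normal limit of the design-based estimators, and the coverage statements carry over to large samples.

An explicit pivot gives exact coverage under arbitrary drift. Suppose further that the variance of the auxiliary statistic, and its correlation $\rho\in(0,1)$ with the direct estimator, are constant across cycles. For every $C\ge4$ we then construct an interval that is valid for every drift and always shorter than the single-cycle interval. As $C$ grows, it is asymptotically the shortest such interval under independent drifts from any finite-variance distribution. Under stationarity, its expected length exceeds that of the calibration interval by a relative amount of order $1/C$. Among equivariant procedures this order is optimal, and the constant is sharp at confidence levels up to 91.6%. An always-shorter equivariant interval is impossible with fixed timing or with $C\le3$.

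# 1 INTRODUCTION

Continuous health surveys such as the US National Health and Nutrition Examination Survey (NHANES) collect a core set of variables in every cycle and add expensive examinations only occasionally. Wang (2023) observed that this creates a two-phase design, called Type II there. The pooled cycles form the first phase, and the special cycle with the expensive covariate forms the second. Wang fits a working regression with a prediction of that covariate and calibrates the special-cycle weights on the resulting scores, building on Deville and Särndal (1992) and Lumley et al. (2011). In a four-cycle NHANES analysis, this reduced the estimated variance of the exposure coefficient by a factor of 1.79. Lu and Wang (2026) apply model-assisted calibration across different surveys.

The method rests on the usual assumption for combining cycles, that the population does not change (Korn and Graubard, 1999). Wang lists its possible failure as the first limitation of the method. A change as small as one standard error affects coverage and cannot be detected reliably. When the special cycle is fixed, no method of analysis removes this difficulty. By an argument of Pratt (1961), a 95% interval that is valid for every drift has, even under stationarity, at least 84.9% of the expected length of the single-cycle interval. This holds however many cycles are pooled and however good the prediction is.

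This paper changes the design instead, by drawing the special cycle at random. Coverage then becomes an average over cycles, which links the problem to compound decision theory (Robbins, 1951). Bottmer et al. (2024) use a similar randomization to study synthetic control estimators. For point estimation, the link leads directly to the estimator of James and Stein (1961). For confidence intervals, the existing theory is insufficient:

- The intervals of Morris (1983) are justified under a normal distribution for the unknown means.
- Armstrong et al. (2022), the closest earlier work, remove that assumption by using moment bounds. Their average coverage guarantee is asymptotic in the number of means, which here is the number of cycles.
- The intervals of Yu and Hoff (2018) are exact for each mean, and so remain subject to Pratt's bound.
- Brown (1966) proves inadmissibility for general losses, and Hwang and Casella (1982) and Shinozaki (1989) improve joint confidence sets. These results do not give adaptively optimal intervals for one coordinate.

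The main contribution is a coverage guarantee that holds for finite $C$ and every fixed drift, together with an account of its cost. Theorem 1 gives an exact pivot. Theorem 2 assumes stable second moments and gives one interval that is valid, always shorter than the single-cycle interval, and asymptotically optimal. Theorem 3 gives the corresponding lower bounds. The four-cycle threshold is an instance of Stein's dimension threshold. To our knowledge, the pivot, the combination of finite-$C$ validity with nonparametric optimality, and the sharp $1/C$ term are new.

# 2 NOTATION AND MODEL

There are $C\ge2$ cycles, each with its own finite population. Let $\beta_c$ be the coefficient of interest in the regression of $Y$ on $(\boldsymbol X_1,X_2)$ in population $c$. The variables $Y$, $\boldsymbol X_1$ and a prespecified prediction $X_2^*$ are available in all cycles. The covariate $X_2$ is measured only in the special cycle $J$, and the target is $\beta_J$.

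Let $\hat\beta_c$ and $\widehat{\mathrm{se}}_c$ be the survey-weighted estimator and standard error that would be obtained if $c$ were special. Let $\hat t_c$ be a fixed linear combination of the coefficients in the working regression of $Y$ on $(\boldsymbol X_1,X_2^*)$, fitted within cycle $c$. Write $t_c$ for its population value. With $\hat\omega$ an estimate of a common scale $\omega_n$, such as the average standard error of the $\hat t_c$, put
$$R_c=(\hat\beta_c-\beta_c)/\widehat{\mathrm{se}}_c,\qquad V_c=\hat t_c/\hat\omega .$$

**Randomly Timed Type II Design** We make two assumptions, the second as the sample sizes grow with an index $n$.

(A.1) The cycles are sampled independently. The index $J$ is uniform on $\{1,\dots,C\}$ and independent of the samples. Its value does not affect the populations or the first-phase data.

(A.2) For each $c$, the pair $(R_c,(\hat t_c-t_c)/\omega_n)$ converges in law to a centered normal pair with variances $1,\sigma_c^2$ and covariance $\gamma_c$. Also $\hat\omega/\omega_n\to1$ in probability, and $\gamma_J$ has a consistent estimator $\hat\gamma_J$.

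Assumption (A.2) is the usual conclusion of Taylor linearization under a stratified multistage design. No relation is assumed among the $t_c$ or among the $\beta_c$.

**Normal Limit Model** The theorems concern the model in which $J$ is uniform and, independently of $J$ and across $c$,
$$\begin{pmatrix}R_c\\V_c\end{pmatrix}\sim N\left\{\begin{pmatrix}0\\\mu_c\end{pmatrix},\begin{pmatrix}1&\gamma_c\\\gamma_c&\sigma_c^2\end{pmatrix}\right\}.\tag{2.1}$$
Here $\gamma_J$ is known and the drift $\mu\in\mathbb R^C$ is arbitrary. *Stationarity* means $\mu_1=\dots=\mu_C$. Some results also assume stable second moments.

(S) For all $c$, $\sigma_c=1$ and $\gamma_c=\rho$, where $\rho$ lies in a given interval $[\rho_0,\rho_1]\subset(0,1)$.

Condition (S) describes a common design and populations whose second moments change negligibly. It allows the means to move by any number of standard errors.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1)$ and define
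$$z=\Phi^{-1}(1-\alpha/2),\quad D_c=V_c-\bar V,\quad S=\sum_cD_c^2,\quad q=1-1/C,\quad s^2=1-\rho^2q .$$

A *rule* is a measurable set $I\subset\mathbb R$ that depends on $(J,D)$ and possibly on independent random numbers. It gives the confidence set $\hat\beta_J-\widehat{\mathrm{se}}_J\,I$. These are the equivariant confidence sets: they move with $\hat\beta_J$ and ignore a common shift of the $V_c$. A rule is *valid* if $\Pr(R_J\in I)\ge1-\alpha$ for every $\mu$. Its length $|I|$ is its Lebesgue measure.

There are two benchmarks. The *direct rule* $[-z,z]$ is valid. Under (S) and stationarity, $R_J$ given $(J,D)$ is $N(\rho D_J,s^2)$, which gives the *calibration rule*
$$[\rho D_J-zs,\ \rho D_J+zs].$$
This rule is not valid under drift. Under stationarity, score calibration linearizes to an adjustment of $\hat\beta_J$ by a linear combination of the differences between special-cycle and pooled working coefficients, as in Chen and Chen (2000). The calibration rule is the best such adjustment based on $\hat t_c$.

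# 3 THE PROPOSED CONFIDENCE INTERVALS

## 3.1 An Exact Pivot under Arbitrary Drift

A candidate value of $\beta_J$ determines the error $R_J$. We can therefore remove that error from $V_J$ and replace it, producing a data set that no longer reveals which cycle is special. The construction combines Gaussian noise splitting (see Leiner et al., 2025) with the randomization argument of conformal prediction (Vovk et al., 2005).

Before drawing $J$, choose a measurable function $\kappa:\mathbb R^C\to[0,\infty)$ of the differences between coordinates. It controls the amount of pooling. Draw one independent $\xi\sim N(0,1)$. For each candidate value $\beta$, proceed as follows.

**Step 1** Put $R=(\hat\beta_J-\beta)/\widehat{\mathrm{se}}_J$. Form $V^\circ$ by subtracting $\gamma_JR$ from coordinate $J$ of $V$.

**Step 2** With $k=\gamma_J\kappa(V^\circ)$, put
$$R'=\frac{R+k\xi}{\sqrt{1+k^2}},\qquad \xi'=\frac{\xi-kR}{\sqrt{1+k^2}} .$$
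Form $\tilde V$ by adding $\gamma_J\xi'$ to coordinate $J$ of $V^\circ$.

**Step 3** Retain $\beta$ if $\alpha/2\le p(\beta)\le1-\alpha/2$, where
$$p(\beta)=\frac1C\sum_{c=1}^C\Phi\{R'-\kappa(\tilde V)(\tilde V_J-\tilde V_c)\}.\tag{3.1}$$

**Theorem 1.** *Assume model (2.1).*

*(a) For all $C\ge2$ and all values of $\mu_c,\sigma_c,\gamma_c$, the variable $p(\beta_J)$ is exactly uniform on $(0,1)$.*

*(b) If $\kappa$ is constant, the confidence set is a bounded interval. With $\lambda=k+\sqrt{1+k^2}$,*
$$p(\beta)=\frac1C\Big[\Phi(R')+\sum_{c\ne J}\Phi\{\lambda R-\kappa(V_J-V_c)\}\Big].\tag{3.2}$$

*(c) For constant $\kappa$, under (S) and stationarity, $|I|\to2z\sqrt{1+\kappa^2}/\lambda$ in probability as $C\to\infty$. If $\rho^2<1/2$ and $\kappa=\rho/\sqrt{1-2\rho^2}$, this limit equals the limiting calibration length $2z\sqrt{1-\rho^2}$.*

A poor planning value of $\rho$ affects the length but not the coverage. With constant $\kappa$, the interval is long when the drift is large. This can be avoided by a *tapered* $\kappa$, meaning a continuous function that vanishes when the range of its argument exceeds some bound.

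## 3.2 An Optimal Interval That Is Always Shorter

The pivot can give an interval longer than the direct one, and Theorem 1(c) reaches the calibration length only for $\rho^2<1/2$. The main theorem removes both restrictions under (S). Define
$$\Psi(x,\ell)=\Phi(-\ell-x)+\Phi(-\ell+x),\qquad \zeta(\ell)=\sup_{x\ne0}\frac{\Psi(x,\ell)-\Psi(0,\ell)}{x^2},\qquad \chi=\frac{\zeta(z)}{z\phi(z)} .$$

**Theorem 2.** *Assume (2.1) and (S). There are interval rules $I^{(C)}$, $C\ge4$, with the following properties.*

*(a) For every $C\ge4$, the rule is valid, and $|I^{(C)}|<2z$ for all data.*

*(b) Suppose that the $\mu_c$ are independent draws from a distribution $G$ with finite variance. As $C\to\infty$,*
$$E|I^{(C)}|-\inf_I E|I|\to0 .$$
*The infimum is over all valid interval rules with $|I|\le2z$, including rules tailored to $G$.*

*(c) Under stationarity, as $C\to\infty$,*
$$E|I^{(C)}|=2zs\left\{1+\frac{\chi^2z^2\rho^4}{4(1-\rho^2)^2\,C}+o(C^{-1})\right\}.\tag{3.3}$$
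*Here $\chi=1$ if $z\le\sqrt3$, which covers all confidence levels up to 91.6%.*

At the 95% level, numerical evaluation gives $\chi\approx1.06$.

The construction uses constants $a>0$, $b\ge1$ and $C_0$ that depend only on $(\alpha,\rho_0,\rho_1)$. Put
$$W=(b+S/C)^{-1},\qquad \hat A=\{S-(C-1)\}/C .$$
The statistic $\hat A$ is unbiased for the mean squared drift about $\bar\mu$.

**Step 1** The *default rule* has center $aWD_J/\rho$ and half-length $z-a^2W$. Use it if $C<C_0$ or $S>C^{21/20}$.

**Step 2** Otherwise, if $|\hat A|\le C^{-1/5}$, use center $\rho D_J$ and half-length $s\ell$, where
$$2\Phi(-\ell)=\alpha-C^{-2}-k_C\hat A,\qquad k_C=\{\zeta(z)+C^{-1/10}\}\rho^2/s^2 .\tag{3.4}$$

**Step 3** Otherwise, estimate by deconvolution the noncoverage of each rule in a finite list. Among the rules whose estimate is safely below $\alpha$, use the one that is shortest on average. If there is none, use the default rule. Supplementary Materials A.3 gives the details.

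The quadratic bound on noncoverage in Step 2 follows Armstrong et al. (2022). We do not truncate $\hat A$ at zero. Its fluctuations then cancel to first order, so the cost is of order $C^{-1}$ rather than $C^{-1/2}$.

## 3.3 Coverage under the Sample Design

**Corollary.** *Fix $C$, assume (A.1) and (A.2), and let the populations vary arbitrarily with $n$.*

*(a) For constant or tapered $\kappa$, the set of Section 3.1, computed with $\hat\gamma_J$, has coverage tending to $1-\alpha$.*

*(b) If (S) holds and $C\ge4$, the interval of Theorem 2, computed with $\hat\gamma_J$ truncated to $[\rho_0,\rho_1]$, has limit inferior of coverage at least $1-\alpha$.*

# 4 LIMITS OF POOLING

**Theorem 3.** *Assume (2.1) and (S), with $J$ nonrandom where stated.*

*(a) With random timing, every sequence of valid rules satisfies, under stationarity,*
$$E|I|\ge2zs\left\{1+\frac{z^2\rho^4}{4(1-\rho^2)^2\,C}+o(C^{-1})\right\}.$$

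*(b) (Pratt's bound.) With $J$ fixed, every valid rule satisfies $E|I|\ge2\{(1-\alpha)z_1+\phi(z_1)\}$ under stationarity, where $z_1=\Phi^{-1}(1-\alpha)$.*

*(c) Suppose that $J$ is fixed or that $C\le3$. Then every valid rule with $|I|\le2z$ equals the direct rule up to null sets.*

Part (b) is a known argument (Pratt, 1961; Armstrong and Kolesár, 2018), included for comparison.

For $z\le\sqrt3$, Theorems 2(c) and 3(a) determine the cost of dropping stationarity to order $1/C$. The expected length is inflated by $1+z^2/(4\nu)$, where $\nu=C(1-\rho^2)^2/\rho^4$. This is the inflation of a $t$ interval with $\nu$ degrees of freedom. Requiring the interval to be always shorter than the direct one costs nothing further at this order.

Some condition on the $\gamma_c$ is necessary for Theorem 2(a). Suppose that $\gamma_c$ could vanish in all cycles but one. In the cycles where it vanishes, a set of length at most $2z$ covers with probability at most $1-\alpha$. The rule must then be valid in the remaining cycle alone, and Theorem 3(c) applies.

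# 5 IMPLICATIONS FOR NHANES

Table 4 of Wang (2023) pools four cycles. For the liver fat measurement and its interaction with sex, the calibrated intervals have about 75% and 81% of the direct length. Both figures are below the bound of 84.9% in Theorem 3(b). With a fixed special cycle, average reductions of this size are therefore incompatible with validity under unrestricted drift.

Taken at face value, those figures correspond to $\rho^2\approx0.59$ and $0.46$. With random timing and many stationary cycles, valid intervals would approach 64% and 73% of the direct length.

For point estimation, the James–Stein estimator shrunk toward the grand mean is $\hat\beta_J-\widehat{\mathrm{se}}_J\,\rho(C-3)D_J/S$. Under (S) and for $C\ge4$, the classical risk formula gives it relative mean squared error $1-\rho^2(C-3)^2E(S^{-1})/C<1$ for every drift. Under stationarity it keeps the fraction $(C-3)/(C-1)$ of the variance reduction from calibration, which is $7/9$ with ten cycles.

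These are implications for planning. They do not validate analyses in which the special cycle was not randomized.

# 6 DISCUSSION

Pooling cycles has required an assumption about how the population evolves. When the timing of a special examination is open, a random draw can take the place of that assumption without any additional measurement. Under stable second moments, the resulting interval can be made always shorter than the direct one exactly when $C\ge4$. As the number of cycles grows, it recovers the full benefit of calibration whenever the population happens to be stationary.

The results have several limitations. First, coverage is averaged over the draw of $J$, and it can be lower given that an unusual cycle was drawn. Theorem 3(b) and (c) show that this cannot be avoided. Second, the target is the coefficient in the special cycle, and all $C$ cycles must be complete before the analysis. Third, the exact statements concern the normal limit, so designs with few primary sampling units need separate study.

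Finally, the constants in Theorem 2 are not optimized. The value $C_0$ from the proof is very large, and the gain established for smaller $C$ is strict but small. The pivot of Theorem 1 can be used at any $C$, but we have characterized its length only as $C\to\infty$ and report no simulations. Finding the shortest valid interval for a given small $C$ remains open.

# SUPPLEMENTARY MATERIALS

## A.1 Proof of Theorem 1

Condition on $J=c$ and take $\beta=\beta_c$. The vector $V^\circ$ is uncorrelated with $R_c$, so it is independent of $(R_c,\xi)$. Given $V^\circ$, the pair $(R',\xi')$ is a rotation of $(R_c,\xi)$. Hence $R'$, $\xi'$ and $V^\circ$ are independent, and the first two are standard normal.

Adding $\gamma_c\xi'$ to coordinate $c$ of $V^\circ$ gives the same law as adding $\gamma_cR_c$. Thus $\tilde V$ has the law of $V$ and is independent of $R'$. This joint law does not depend on $c$, so $J$, $R'$ and $\tilde V$ are independent.

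Given $\tilde V$, the statistic $R'-\kappa(\tilde V)\tilde V_J$ therefore has the continuous distribution function $x\mapsto C^{-1}\sum_c\Phi\{x+\kappa(\tilde V)\tilde V_c\}$. Formula (3.1) evaluates this function at the statistic, which proves (a).

For constant $\kappa$, substitution gives $R'-\kappa\tilde V_J=\lambda R-\kappa V_J$, and hence (3.2). Since $\lambda>0$, the right side of (3.2) increases strictly from 0 to 1 in $R$. This proves (b).

For (c), take $\mu=0$ and put $x=\lambda R-\kappa V_J$. By the Glivenko–Cantelli theorem, (3.2) converges to $\Phi(x/\sqrt{1+\kappa^2})$ uniformly in $x$, in probability. The limiting length follows. For the stated $\kappa$, we have $\lambda^2=1/(1-2\rho^2)$ and $1+\kappa^2=(1-\rho^2)\lambda^2$. ∎

## A.2 The Default Rule

Assume (S) in A.2–A.4. The letters $K$ and $c_1$ denote positive constants that depend only on $(\alpha,\rho_0,\rho_1)$ and may change between appearances. Put
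$$\theta=ED,\qquad \varepsilon=D-\theta,\qquad A=\|\theta\|^2/C .$$
The vector $\varepsilon$ is standard normal on the subspace $\mathcal L$ of vectors with zero sum. Let $d_c\in\mathcal L$ have entry $q$ in position $c$ and $-1/C$ elsewhere, and let $\partial_c$ be the derivative in direction $d_c$.

We have $\mathrm{Cov}(\varepsilon_c,\varepsilon)=d_c$ and $\mathrm{Cov}(R_c,\varepsilon)=\rho d_c$. Hence $R_c-\rho\varepsilon_c$ is $N(0,s^2)$ and independent of $D$. An interval rule with centers $m_c$ and half-lengths $l_c$ thus has noncoverage $EM$, where
$$M=\frac1C\sum_c\Psi\Big(\frac{\rho\varepsilon_c-m_c}{s},\frac{l_c}{s}\Big).\tag{A1}$$

The following lemma adapts the perturbation method of Stein and of Brown (1966). We need its margin to be uniform in $C$.

**Lemma.** *There are $a\in(0,\sqrt z)$, $b\ge1$ and $c_0>0$, depending only on $(\alpha,\rho_0,\rho_1)$, such that the default rule has $EM\le\alpha-c_0/(1+A)$ for all $C\ge4$ and all $\theta$.*

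*Proof.* Let $H(x)=\Psi(x/s,z/s)$, so that $EH(\rho\varepsilon_c+x)=\Psi(x,z)$. The derivatives of $\Psi$ are bounded, and $C^{-1}\sum_cm_c^2\le a^2W/\rho^2$. Taylor's theorem gives
$$EM\le\alpha-\frac1C\sum_cE\{H'(\rho\varepsilon_c)m_c\}+Ka^2EW.\tag{A2}$$

Let $\phi_q$ be the $N(0,q)$ density, and define
$$f(x)=\frac{1}{q\rho\,\phi_q(x)}\int_x^\infty H'(\rho y)\phi_q(y)\,dy .$$
The function $H'$ is odd and satisfies $0\le H'(y)\le Ky$ for $y\ge0$. Therefore $0\le f\le K$. Since $\varepsilon-\varepsilon_cd_c/q$ is independent of $\varepsilon_c$, integration by parts gives, for Lipschitz $F$,
$$E\{H'(\rho\varepsilon_c)F(D)\}=\rho E\{f(\varepsilon_c)\,\partial_cF(D)\}.$$
Taking $F=\varepsilon_c$ and using Stein's identity shows that $Ef(\varepsilon_c)=EH''(\rho\varepsilon_c)=2z\phi(z)$. Taking $F=m_c$ shows that
$$E\{H'(\rho\varepsilon_c)m_c\}=aE\{f(\varepsilon_c)T_c\},\qquad T_c=qW-2W^2D_c^2/C .$$

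Because $WS\le C$, we have
$$\frac1C\sum_cT_c\ge\frac{C-3}{C}\,W\ge\frac W4,\qquad |\partial_cT_c|\le KW^{3/2}.$$
The Gaussian Poincaré inequality, applied to $E(T_c\mid\varepsilon_c)$, then gives $|\mathrm{Cov}\{f(\varepsilon_c),T_c\}|\le K(EW^3)^{1/2}$.

Put $w=1/(b+A)$. From $A\le2S/C+2\|\varepsilon\|^2/C$ we get $W\le w(2+2\|\varepsilon\|^2/C)$, so $EW^3\le Kw^3$. Jensen's inequality gives $EW\ge w/2$. Substituting in (A2),
$$EM\le\alpha-a\{z\phi(z)/2-Ka\}EW+Kab^{-1/2}w .$$
Choose $a$ small and then $b$ large. The right side is then at most $\alpha-az\phi(z)w/16$, and $w\ge1/\{b(1+A)\}$. ∎

## A.3 Proof of Theorem 2

**Definition of Step 3.** Enumerate the pairs $(m^r,l^r)$ of continuous piecewise linear functions on $\mathbb R$ that have finitely many knots, have rational knots and knot values, are constant on both tails, and satisfy $0\le l^r<z$. Rule $r$ has center $m^r(D_J)$ and half-length $l^r(D_J)$. Write $M_r$ for its value of (A1).

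Put $\Lambda=(\log C)^{1/3}$. List the rules with $r\le\Lambda$ whose two Lipschitz constants are at most $\Lambda^{1/2}$. For a listed rule, $EM_r=C^{-1}\sum_cN_r(\theta_c)$, where
$$N_r(x)=E\,\Psi\Big(\frac{\rho\varepsilon_1-m^r(x+\varepsilon_1)}s,\frac{l^r(x+\varepsilon_1)}s\Big).$$
The function $N_r$ has Lipschitz constant at most $K\Lambda^{1/2}$.

Fix a smooth even function $\psi$ supported on $[-1,1]$ with $\psi(0)=1$. Let $Q$ be the deconvolution kernel with Fourier transform $\psi(t/\Lambda)e^{qt^2/2}$ (Stefanski and Carroll, 1990), and put
$$\hat N_r=\frac1C\sum_c(N_r*Q)(D_c).$$
The kernel $Q*\phi_q$ integrates to one and has absolute first moment at most $K/\Lambda$. Hence
$$|E\hat N_r-EM_r|\le K\Lambda^{-1/2}.\tag{A3}$$
Rescaling by $\Lambda$ and bounding two derivatives of the Fourier transform gives $\|Q\|_1\le K\Lambda^4e^{\Lambda^2/2}=C^{o(1)}$.

Let $U_r$ be independent uniform variables on $(0,1)$, used only to break ties. Accept rule $r$ if $\hat N_r+U_r/C\le\alpha-\Lambda^{-1/3}$. Step 3 selects the accepted rule that minimizes $C^{-1}\{\sum_cl^r(D_c)+U_r\}$.

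**Part (a).** For $C<C_0$, the Lemma suffices. We take $C_0$ large enough for all the estimates below.

The default rule and the listed rules have half-length less than $z$. In Step 2, $|\ell-z|\le KC^{-1/5}$, so $s\ell<z$. It remains to prove validity.

Let $\mathcal E=\{|\hat A|\le C^{-1/5}\}$, which for large $C$ is the event that Step 2 is used. The identity
$$\frac{\Psi(x,\ell)-\Psi(0,\ell)}{x^2}=\int_0^1(1-y)\Psi_{xx}(yx,\ell)\,dy$$
shows that $\zeta$ is Lipschitz. On $\mathcal E$ we therefore have $\zeta(\ell)\le\zeta(z)+C^{-1/10}/2$. Also $\rho\varepsilon_c-m_c=-\rho\theta_c$ there. By (A1) and (3.4),
$$M\le2\Phi(-\ell)+\zeta(\ell)\rho^2A/s^2\le\alpha-C^{-2}+k_C(A-\hat A)-c_1C^{-1/10}A\quad\text{on }\mathcal E.\tag{A4}$$

Next we record a concentration bound. The maps $D\mapsto WD$ and $D\mapsto\sqrt C\,W$ have bounded Lipschitz constants. It follows that the default rule's $M$, each $M_r$ and each $\hat N_r$ are Lipschitz in $\varepsilon$ with constant $C^{-1/2+o(1)}$. Moreover,
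$$\hat A-A=\{2\theta^T\varepsilon+\|\varepsilon\|^2-(C-1)\}/C .$$
Let $\mathcal G$ be the event that all these variables, including $\hat A$, are within $C^{-2/5}$ of their means. Gaussian concentration and the chi-squared tail bound give $\Pr(\mathcal G^c)=O(C^{-10})$, uniformly over $A\le4C^{1/20}$. We now distinguish three cases.

*Case 1: $A\le C^{-1/5}/2$.* Here $\mathcal G\subset\mathcal E$. Since $E\hat A=A$, (A4) and the Cauchy–Schwarz inequality give
$$EM\le\alpha-C^{-2}+K\{\mathrm{Var}(\hat A)\Pr(\mathcal E^c)\}^{1/2}+\Pr(\mathcal E^c)\le\alpha .$$

*Case 2: $C^{-1/5}/2<A\le4C^{1/20}$.* On $\mathcal G$, every rule that can be selected has $M\le\alpha-c_1C^{-3/10}$. For Step 2 this follows from (A4). For the default rule it follows from the Lemma. For an accepted rule, (A3) gives
$$M_r\le\alpha-\Lambda^{-1/3}+K\Lambda^{-1/2}+2C^{-2/5}.$$
Hence $EM\le\alpha-c_1C^{-3/10}+O(C^{-10})\le\alpha$.

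*Case 3: $A>4C^{1/20}$.* The default rule is used unless $\|D\|\le\|\theta\|/2$. That event implies $\theta^T\varepsilon/\|\theta\|\le-\|\theta\|/2$, so its probability is at most $e^{-CA/8}$. The Lemma gives $EM\le\alpha-c_0/(1+A)+e^{-CA/8}\le\alpha$.

**Part (c).** Put $u=C^{-2}+k_C\hat A$. Inverting (3.4) on $\mathcal E$ gives
$$\ell=z+\frac{u}{2\phi(z)}+\frac{zu^2}{8\phi(z)^2}+O(|u|^3).$$
Under stationarity, $E\hat A=0$, $E\hat A^2=2(C-1)/C^2$, $E|\hat A|^3=O(C^{-3/2})$ and $\Pr(\mathcal E^c)=O(C^{-10})$. Thus
$$E|I^{(C)}|=2zs\left\{1+\frac{k_C^2}{4\phi(z)^2C}+o(C^{-1})\right\},$$
which is (3.3).

For $x\ge0$ and $z\le\sqrt3$, the inequality $\sinh y\le ye^{y^2/6}$ gives
$$\Psi_x(x,z)=2\phi(z)e^{-x^2/2}\sinh(zx)\le2z\phi(z)x .$$
Hence $\zeta(z)\le z\phi(z)$, and letting $x\to0$ gives equality.

**Part (b).** If $G$ is degenerate, the claim follows from part (c) and Theorem 3(a). Otherwise, shift $G$ to have mean zero. Let $(R,V)$ have the law of $(R_1,V_1)$ with $\mu_1\sim G$. Let $\mathcal K$ be the closure of the set of pairs
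$$\big(\Pr\{|R-m(V)|>l(V)\},\ 2El(V)\big)$$
over measurable functions $m$ and $l$ with $0\le l\le z$.

Since $V$ has a density, Lyapunov's convexity theorem shows that $\mathcal K$ is convex. The pairs $(n_r,L_r)$ of the enumerated rules are dense in $\mathcal K$. Indeed, any $(m,l)$ can be approximated in probability by enumerated functions, and $R$ has a conditional density given $V$.

Take any interval rule with $|I|\le2z$, for any $C$. Given $J$, the other $V_c$ and the random numbers, it is a function of $V_J$ alone, and $(R_J,V_J)$ still has the law of $(R,V)$. By convexity, its noncoverage and expected length under $G$ form a point of $\mathcal K$. Every valid rule of this kind thus has expected length at least
$$L^*=\min\{L:(n,L)\in\mathcal K,\ n\le\alpha\}.$$
The default rule supplies a point of $\mathcal K$ with $n<\alpha$. By convexity and density, for each $\eta>0$ there is an $r$ with $n_r<\alpha$ and $L_r\le L^*+\eta$.

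As $C\to\infty$, both $A$ and $\hat A$ converge in probability to $\mathrm{Var}(G)>0$. So Step 3 applies with probability tending to one, and rule $r$ is eventually listed. The law of large numbers and the Lipschitz property give $M_r\to n_r$ and $2C^{-1}\sum_cl^r(D_c)\to L_r$ in probability. By (A3) and the bound on $\Pr(\mathcal G^c)$, also $\hat N_r\to n_r$.

Rule $r$ is therefore accepted with probability tending to one. Since $J$ is independent of $D$ and lengths are bounded, $\limsup E|I^{(C)}|\le L^*+\eta$. Letting $\eta\to0$ completes the proof. ∎

## A.4 Proof of Theorem 3

**Part (a).** Fix $u>0$ and put $\eta=u/C$. Give the $\mu_c$ independent $N(0,\eta)$ priors. Then $R_J$ given $(J,D)$ is normal with variance $v=1-\rho^2q/(1+\eta)$. The likelihood ratio of $D$ relative to stationarity is
$$L=(1+\eta)^{-(C-1)/2}\exp\Big\{\frac{\eta S}{2(1+\eta)}\Big\}.$$

Write $E_0$ for expectation under stationarity, and put $\ell=|I|/(2\sqrt v)$. The conditional coverage under the prior is at most $2\Phi(\ell)-1$. Validity therefore implies $E_0[L\{\Phi(\ell)-\Phi(z)\}]\ge0$. It follows that $E_0\ell\ge E_0F(L)$, where
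$$F(x)=\inf_{y\ge0}\Big[y-x\,\frac{\Phi(y)-\Phi(z)}{\phi(z)}\Big].$$

For $x$ near 1, the minimizer is $(z^2+2\log x)^{1/2}$. So $F$ is smooth there, with $F(1)=z$, $F'(1)=0$ and $F''(1)=-1/z$. Also $|F(x)|\le K(1+x)$. Hence, for all $x\ge0$,
$$F(x)\ge z-(x-1)^2/(2z)-K|x-1|^3 .$$

Direct calculation gives
$$E_0(L-1)^2=(1-\eta^2)^{-(C-1)/2}-1=u^2/(2C)+o(C^{-1}).$$
Since $S$ is chi-squared under stationarity, $\sqrt C\,|\log L|$ has bounded exponential moments for large $C$. This gives $E_0|L-1|^3=O(C^{-3/2})$. Expanding $\sqrt v$, we obtain
$$E_0|I|\ge2zs\left[1+\frac1C\Big\{\frac{u\rho^2}{2(1-\rho^2)}-\frac{u^2}{4z^2}\Big\}+o(C^{-1})\right].$$
Take $u=z^2\rho^2/(1-\rho^2)$.

**Part (b).** By Fubini's theorem, $E_0|I|=\int\Pr_0(R_J+x\in I)\,dx$. Compare the law of $(R_J+x,D)$ under $\theta=0$ with that of $(R_J,D)$ under $\theta=-\rho xd_J$. These normal laws have the same covariance and are at Mahalanobis distance $|x|$. Validity and the Neyman–Pearson lemma give $\Pr_0(R_J+x\in I)\ge\Phi(z_1-|x|)$. Integrating over $x$ proves the bound.

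**Part (c).** We use the method of Blyth (1951); compare Joshi (1969). Choose compactly supported Lipschitz functions $h_n:\mathcal L\to[0,1]$ that equal one on the ball of radius $n$ and satisfy $\int(\partial_ch_n)^2\to0$ for every possible value $c$ of $J$. If $C\le3$, then $\dim\mathcal L\le2$ and a logarithmic cutoff works. If $J$ is fixed, stretch a cutoff along $d_J$.

Integrate over $\theta$ with weight $h_n^2$. The pair $(R_c,D)$ then has density $\phi(x)g_c^2(D-\rho xd_c)$, where $g_c^2$ is the convolution of $h_n^2$ with the law of $\varepsilon-\rho R_cd_c$. We have $g_c\to1$ pointwise. The Cauchy–Schwarz inequality gives $\int(\partial_cg_c)^2\le\int(\partial_ch_n)^2$.

Fix $J=c$, $D$ and the random numbers. Put $e=1_I-1_{[-z,z]}$ and $\delta=-\int e\phi$. Since $\int e\le0$,
$$1\ge\delta\ge\int|e(x)|\,|\phi(x)-\phi(z)|\,dx .$$
Also $|\phi(x)-\phi(z)|\ge c_1\min\{1,\big||x|-z\big|\}$. Splitting the integral at $\big||x|-z\big|=\sqrt\delta$ gives $\int|e|\le K\sqrt\delta$.

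Let $\Delta(x)=g_c(D-\rho xd_c)-g_c(D)$ and $\Gamma(D)=\sup_x\phi(x)\Delta(x)^2$. Then
$$\int e\phi\,\{g_c(D)+\Delta\}^2\le-\delta g_c^2+Kg_c\sqrt{\delta\Gamma}+K\Gamma\le-\tfrac12\delta g_c^2+K\Gamma.\tag{A5}$$
By the Cauchy–Schwarz inequality,
$$\Gamma(D)\le K\int e^{-y^2/4}(\partial_cg_c)^2(D-\rho yd_c)\,dy ,$$
so $\int\Gamma(D)\,dD\to0$.

Integrate (A5) over $D$ and average over $J$ and the random numbers. The left side becomes the coverage of $I$ minus $1-\alpha$, integrated against $h_n^2$, and is nonnegative by validity. Hence the integral of $\delta g_c^2$ tends to zero. Fatou's lemma gives $\delta=0$ almost everywhere, and so $I=[-z,z]$ up to null sets. ∎

## A.5 Proof of the Corollary

It suffices to consider subsequences along which every $(t_c-t_{c'})/\omega_n$ converges in $[-\infty,\infty]$. Along such a subsequence, $R_J$ and the differences $V_c-V_{c'}$ have the same joint limit law, on the extended real line, as in (2.1) with $\mu_c=t_c/\omega_n$.

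Suppose that all these limits are finite. The pivot is continuous in its arguments. The endpoints of $I^{(C)}$ are almost surely continuous in $(D,\rho)$, because the thresholds on $S$ are null sets and the $U_r$ exclude ties. Both claims follow from the continuous mapping theorem and Theorems 1 and 2.

Suppose that some limit is infinite. For constant $\kappa$, formula (3.2) is continuous on the extended space, so the limit of $p(\beta_J)$ is still uniform. For tapered $\kappa$, we have $p(\beta_J)=\Phi(R_J)$ with probability tending to one. For $I^{(C)}$, we have $S\to\infty$ in probability, so the default rule applies and its endpoints tend to $\pm z$. In each case the coverage tends to $1-\alpha$. ∎
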